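# The Minimax Speedup from Local Iterations in Federated Reinforcement Learning with Heterogeneous Computations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated reinforcement learning, agents of different speeds update their policies many times between communications. We determine how much this can shorten the search for a near-optimal policy. We consider $K$ agents with speeds $v=(v_1,\dots,v_K)$ that explore the same unknown episodic Markov decision process. It has horizon $H\ge2$, $S$ states and $A$ actions, where $S$ and $A$ are at least of order $\sqrt{KH}\log(KH)$. If the agents communicate once, at the end, the minimax time to find an $\epsilon$-optimal policy is $SA/\|v\|_\mu$ with $\mu=2^{H-1}$, up to factors polynomial in $H$, $1/\epsilon$ and $\log(SAK)$. Up to these factors, $K$ equally fast agents therefore gain exactly $K^{2^{1-H}}$. For $H\ge3$, one-round protocols without local iterations gain nothing. For $R<H$ rounds, we prove upper and lower bounds of the same form, with exponents $\mu=\Theta(2^{H/R})$ that differ by a factor of at most 12. The upper bounds come from an algorithm that freezes the policy one layer at a time.**

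## I. Introduction

In federated reinforcement learning (FRL), several agents learn a common policy and communicate only occasionally. Between communications each agent performs local iterations, in which it collects trajectories and updates its own policy. Devices differ in speed, so they complete different amounts of this work.

Zhu and Gong [1] studied policy gradient with agent-dependent batch sizes and local iteration numbers. Their bound on the gradient norm is smallest with one local iteration per round, while their experiments favor more. This leaves two basic questions. What do local iterations provably buy? How much is a slow agent worth compared with a fast one?

These questions have a special form in reinforcement learning, because a local update changes the data that the agent sees next. An agent that discovers a useful action can immediately explore the states behind it. The other agents cannot use the discovery until the next communication.

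We answer both questions for agents that share a tabular environment with sufficiently many states and actions (Assumption 1). The goal is a globally near-optimal policy. Our contributions follow, with factors polynomial in $H$, $1/\epsilon$ and logarithms suppressed.

- With one communication round, the minimax time is $SA/\|v\|_{2^{H-1}}$ for every speed profile $v$. The lower bound allows unlimited local computation and unlimited message sizes.
- We give an algorithm, Federated Layer Freezing (FedLF), that attains this time on every such environment, including those with stochastic transitions.
- For $H\ge3$, one-round protocols without local iterations are no faster than the fastest agent alone. Local iterations thus give a gain polynomial in $K$ when $H$ is fixed and speeds are equal.
- We extend both bounds to $R<H$ rounds. The optimal speedup of $K$ equally fast agents is $K^{\Theta(2^{-H/R})}$.

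Section II discusses earlier work. Section III gives the model and the algorithm, and Section IV states the one-round results. Section V treats multiple rounds, and Section VI concludes. The appendices contain all proofs.

## II. Related Work

**Federated Reinforcement Learning.** Heterogeneous speeds have been studied for stationary points of policy gradient objectives [1]–[3]. Federated Q-learning and UCBVI obtain linear speedup in the leading regret term, using a number of rounds that grows with $S$, $A$ and $H$ [4], [5]. Salgia and Chi [6] prove communication lower bounds for a class of Q-learning methods with a generative model. We consider online exploration, arbitrary algorithms, and fewer than $H$ rounds.

**Batched Exploration.** When policies stay fixed within a batch, combination-lock arguments show that efficient exploration needs nearly $H$ batches [7], [8]. Barnea, Levy and Mansour [9] study this threshold for cooperative reward-free exploration. Lower bounds for fixed policies do not apply to agents that adapt within a round. Our hard instance is also a lock, with an independent key at every state.

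**Collaborative Bandits and Optimization.** Hillel et al. [10] and Tao, Zhang and Zhou [11] studied rounds and speedup for locally adaptive agents in best-arm identification. Our communication model is theirs with unequal speeds, and testing random subsets of actions goes back to [10]. Their limits concern instance-dependent complexity, whereas ours are worst-case and come from the horizon. In smooth stochastic convex optimization, the better of the single-machine and minibatch methods is minimax optimal up to logarithms [12]. Our results show that the analogous statement fails for exploration.

**Techniques.** We borrow decreasing optimistic values from Delayed Q-learning [13]. The observation that a random choice tends to survive until half of its alternatives are deleted comes from dynamic algorithms [14]; here the deletions depend on that choice. We also use a description-length argument for data reuse [15] and pessimistic value iteration [16].

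## III. Federated Exploration with Heterogeneous Computations

The environment is an episodic Markov decision process (MDP) with layers $h=1,\dots,H$, where $H\ge2$. Each layer has $S$ states and $A$ actions. The initial distribution, the transition kernels $P_h$ and the reward distributions on $[0,1]$ are unknown. Let $J(\pi)$ be the expected total reward of $\pi$, and let $\pi^*$ be a deterministic optimal Markov policy.

Each of $K$ agents interacts with its own copy of this MDP. Agent $k$ runs $v_k$ episodes per unit time, and $v_1\ge\dots\ge v_K>0$.

An *$R$-round protocol* divides a total time $T$ into $R$ rounds. Within a round, an agent may act on everything it has seen, but receives no messages. At the end of each round, the agents and a server exchange arbitrary messages. After the last exchange, the server outputs a Markov policy $\hat\pi$.

For $0<\epsilon\le1/2$, let $T_R^*(v)$ be the infimum of the times $T$ for which some $R$-round protocol achieves
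$$\Pr[J(\hat\pi)\ge J(\pi^*)-\epsilon]\ge 2/3\quad\text{on every MDP.}$$

Throughout, $c,C,C_0,C_1$ are absolute positive constants, with $C_0,C_1$ sufficiently large. We set
$$\ell=\Big\lceil C_0\ln\frac{SAHK}{\epsilon}\Big\rceil,\quad \alpha=\frac1{6H},\quad L=\frac{8\ell}{\alpha^2},\quad \delta=\frac{\epsilon}{120H^3},\quad N=8\Big\lceil \frac{C_0H^9\ell^2}{\epsilon^2}\Big\rceil .$$

### A. Algorithm Description

An agent's task is to sample a *target layer* $h_\star$. Every earlier layer is either *free*, with all actions allowed, or *frozen*, with one allowed action per state.

The routine Probe keeps a table $V$ that measures the chance of reaching a target state that has few visits. All entries start at 1. An entry before layer $h_\star$ descends through those levels $1,1-\alpha,(1-\alpha)^2,\dots$ that are at least $\eta$, and then drops to 0. Let $\Lambda$ be the number of positive levels, and put $D=SH\Lambda$ and $B=20D\ell$.

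The table changes only between episodes. Each episode starts *active*. Once it is *dropped*, its remainder is played arbitrarily and ignored. Only active episodes count as visits.

**Algorithm 1: Probe$(h_\star,M,\eta)$**

Run $t=\lceil 36BML/\eta\rceil$ episodes. Drop an episode when it reaches a state of value 0. Handle the other visits as follows.

1. *Target state $s$.* Play a uniform action, **record** the reward and next state, and drop the episode. After $M$ such visits, set $V_{h_\star}(s)=0$.
2. *Earlier state $(h,s)$ of value $u$.* Put $n=\lceil L/u\rceil$. Successive visits form *blocks*, each with two phases.
   - *Search.* Draw a main list and a reserve list, each of $M$ independent uniform allowed actions. Use $2Mn$ visits to play every entry $n$ times, storing the next state and dropping the episode. An entry *passes* against a table $V$ if the average of $V_{h+1}$ over its $n$ next states is at least $(1-\alpha)u$. Select the first main entry that passes against the table in force when the block opened. If there is none, lower $V_h(s)$ by one level and close the block.
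   - *Use.* Otherwise, play the selected action in batches of $n$ visits, keeping these episodes active. A batch *fails* if the average of $V_{h+1}(s_{h+1})$, read at each visit, is below $(1-3\alpha)u$. Close the block at the first failure.

At the end, *propose* an action $\sigma_h(s)$ for every state of a free layer. If $V_h(s)<1$, take the reserve list of the block that last lowered $V_h(s)$. Propose its first entry that passes against the final table, at that block's level $u$. If there is no such entry, or if $V_h(s)=1$, propose any action.

The next routine is designed for a budget of about $xSA$ episodes, with $x<1$. Put $F_i=x^{2^i-1}$, so that $F_0=1$ and $F_{i+1}=xF_i^2$.

**Algorithm 2: Scout$(h_\star,x)$**

1. Start with all $d=h_\star-1$ earlier layers free.
2. For stages $i=0,\dots,d-1$, run Probe with
$$M_i=\lceil16HA\ell\,xF_i\rceil,\qquad \eta_i=\delta F_i/(5H).$$
After each stage, freeze a uniformly chosen free layer to its proposed actions.
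3. In stage $d$, run $\lceil 2xSA/\delta\rceil$ episodes with the frozen actions. At layer $h_\star$, play a uniform action and record the outcome.
4. Return the first record of each recorded state-action pair.

**Algorithm 3: FedLF (one round, $\mu=2^{H-1}$)**

1. Choose $K_0\le K$ maximizing $K_0^{1/\mu}v_{K_0}$, and put $x=K_0^{-1/\mu}$.
2. If $x\le1/(4H)$, each of the $K_0$ fastest agents makes $N$ independent runs of Scout for every target layer.
3. If $x>1/(4H)$, agent 1 works alone. For every target layer it makes $N$ independent runs of Probe$(h_\star,9A\ell,\delta/(5H))$ with all layers free. It keeps the first record of each pair in each run.
4. The server calls a pair *usable* if it has at least $n_\star=N/8$ records. It splits the first $n_\star$ into $H^2+1$ equal parts, discarding any remainder. The last part is for planning, and the others are needed only in Section V.
5. Starting from $\hat V_{H+1}=0$, the server computes
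$$\hat Q_h(s,a)=\max\Big\{0,\ \operatorname{avg}\big[r+\hat V_{h+1}(s')\big]-\frac{\epsilon}{4H}\Big\}$$
from the planning part of each usable pair. It sets $\hat Q_h=0$ on other pairs and $\hat V_h=\max_a\hat Q_h$, and outputs the greedy policy.

## IV. Minimax Analysis of FedLF

**Assumption 1. (Large state and action spaces)** $\min\{S,A\}\ge C_1\sqrt{KH}\,\ln(2KH)$.

This assumption excludes federations so large that blind guessing can replace learning.

**Theorem 1.** Let Assumption 1 hold and let $\mu=2^{H-1}$. For every speed profile $v$,
$$c\,\frac{SA}{\|v\|_\mu}\ \le\ T_1^*(v)\ \le\ \Big(\frac{H\ell}{\epsilon}\Big)^{C}\frac{SA}{\|v\|_\mu}.\tag{1}$$
FedLF attains the upper bound.

**Remark 1.** The exponent comes from repeated squaring. Suppose each state has one action that leads onward. With $xSA$ episodes, an agent finds that action at a fraction $x$ of the states. Only a fraction $x$ of its episodes then continue, so its budget at the next layer is $x^2SA$.

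The upper bound shows that no MDP costs more than one squaring per layer. This holds even when the evidence about an action appears many layers later. Such delayed evidence is the reason Scout does not freeze layers in chronological order.

**Remark 2.** The federation behaves like one agent of speed $\|v\|_\mu$. In this norm, $2^\mu$ agents count as much as one agent that is twice as fast. For a fixed total speed, the norm is largest when all computation is concentrated in one agent.

**Proposition 1.** Under Assumption 1, consider one-round protocols that choose the policies of all episodes before seeing any data. Any such protocol that meets the success requirement needs time at least $cSA^H/\|v\|_1$. For $H\ge3$, this is at least $cSA/v_1$.

**Corollary 1.** Fix $H$ and $\epsilon$. Let $K\to\infty$ with equal speeds, where $S$ and $A$ satisfy Assumption 1 and are at most polynomial in $K$. The optimal one-round speedup over a single agent is
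$$K^{2^{1-H}+o(1)}.$$
For $H\ge3$, the speedup without local iterations is at most $K^{o(1)}$.

This follows from Proposition 1 and from (1), applied to $K$ agents and to one agent.

## V. Extension to Multiple Communication Rounds

Let $m=\lceil H/R\rceil$. In round $r$, the agents target the layers $b<h_\star\le\min\{b+m,H\}$, where $b=(r-1)m$. Layers $1,\dots,b$ are *public*: the server has broadcast their records, and their allowed actions are the usable ones.

**Algorithm 4: FedLF ($R$ rounds)**

Take $\mu=3\cdot2^{m-1}-2$ in step 1 of Algorithm 3. If $x>1/(4H)$, continue with that algorithm. Otherwise set $n_\star=\lceil N/(8F_{m-1})\rceil$, schedule the targets as above, and make three changes.

1. Scout starts with $d=h_\star-b-1$ free layers. If $b>0$, its stage $d$ is Probe$(h_\star,M_d,\eta_d)$.
2. Each combination of round and stage uses its own part of the public records.
3. Probe uses no blocks at public states. At a public state of value $u>0$, an allowed action *passes* if the average of the current $V_{h+1}$ over its public samples is at least $(1-\alpha)u$. Before each episode, repeatedly lower positive public entries that have no passing action, in a fixed order. At a visit, play the first passing action and keep the episode active.

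**Theorem 2.** Let Assumption 1 hold, let $1\le R<H$, and put
$$\mu_-=2^{\max\{0,\lfloor (H+1)/R\rfloor-2\}},\qquad \mu_+=3\cdot2^{\lceil H/R\rceil-1}-2.$$
For every speed profile $v$,
$$\frac cR\,\frac{SA}{\|v\|_{\mu_-}}\ \le\ T_R^*(v)\ \le\ \Big(\frac{H\ell}{\epsilon}\Big)^{C}\frac{SA}{\|v\|_{\mu_+}}.\tag{2}$$

**Remark 3.** Since $\mu_-\ge2^{m-3}$, we have $\mu_+\le12\mu_-$. In the setting of Corollary 1, the optimal $R$-round speedup is therefore $K^{\Theta(2^{-H/R})}$, with absolute constants in the exponent.

## VI. Conclusion and Future Work

For agents sharing a tabular MDP under Assumption 1, we identified the one-round minimax time up to polynomial factors in $H$, $1/\epsilon$ and logarithms. For $1<R<H$, we identified the speedup exponent up to a constant factor.

The exact exponent for multiple rounds remains open. Our polynomial factor is large, so the results describe scaling in $K$ and not practical running times. FedLF also transmits samples, and we make no privacy claim for it. The lower bounds apply to any class of heterogeneous environments that includes identical copies of every tabular MDP. Extending the upper bounds to different dynamics is a natural next step.

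## Appendix A. Analysis of Probe

We use one standard inequality. Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$, and let $\theta\in(0,1]$ and $\lambda>0$. Each side of
$$(1-\theta)\sum m_i-\lambda/\theta\ \le\ \sum X_i\ \le\ (1+\theta)\sum m_i+\lambda/\theta\tag{3}$$
holds for all partial sums with probability at least $1-e^{-\lambda}$. This follows from Ville's inequality and the conditional bound $\mathbb E e^{\pm\theta X_i}\le e^{(\pm\theta+\theta^2)m_i}$.

Let $V$ be the final table. For $h<h_\star$, call $(h,s,a)$ a *jump* if
$$P_hV_{h+1}(s,a)>V_h(s)/(1-\alpha)+2\eta .$$
Call a trajectory *missed* if it contains no jump and $V_{h_\star}(s_{h_\star})=1$.

**Lemma 1.** Let $2\ell<M\le9A\ell$ and $\delta/(5H\sqrt K)\le\eta\le1$. Suppose every allowed public pair has $n_0\ge(\Lambda+3)L/\eta$ samples, all mutually independent and independent of the allowed action sets. There is an event $\mathcal E$ of probability at least $1-\eta$, which does not depend on the reserve lists or on the target-layer actions and outcomes, on which:

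(a) Every policy generates a missed trajectory with probability at most $4H\eta$.

(b) An allowed action can be a jump only at a free layer. For each such jump $(h,s,a)$, the probability over the reserve lists that $\sigma_h(s)=a$ is at least $M/(8A\ell)$.

*Proof.* Let $V^j$ be the table after $j$ single decrements, where $j\le D$. For a given state, write $Q_j(a)=P_hV^j_{h+1}(s,a)$. For a given level $u$, let $p_j(a)$ be the probability that a fresh list entry with action $a$ passes against $V^j$. Let $\bar p_j$ be its average over the allowed actions. All three quantities are nonincreasing in $j$.

We may imagine that the lists of a block and their outcomes are drawn when it opens. The reserve lists and the target-layer draws never influence the table.

*Step 1: The tests are reliable.* Apply (3) with $\theta=\alpha/2$ and $\lambda=\ell$. Since $\ell/(\theta n)\le\alpha u/4$,
$$Q_j(a)\ge u\ \Rightarrow\ p_j(a)\ge\tfrac12,\qquad Q_j(a)\le(1-2\alpha)u\ \Rightarrow\ p_j(a)\le e^{-\ell}.\tag{4}$$
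Call $a$ *alive* at index $j$ if $p_j(a)>e^{-\ell}$. We require the following events.

- **(E1)** Every selected action is alive when its block opens. This fails with probability at most $Me^{-\ell}$ per block.
- **(E2)** Every search that selects nothing has $\bar p_j\le\ell/M$ at its opening index. This fails with probability at most $e^{-\ell}$ per block.
- **(E3)** At the last visit of every failed batch, $Q_j(a)\le(1-2\alpha)u$. Otherwise all conditional means in the batch exceed $(1-2\alpha)u$. By (3), this event fails with probability at most $e^{-\ell}$ per batch.
- **(E4)** At every index and level, an allowed public action passes if $Q_j(a)\ge u$, and does not pass if $Q_j(a)\le(1-2\alpha)u$.

Event (E4) needs care because the tables depend on the public samples. Fix a public pair. Its samples affect the run only through its test results. At each level, these results switch at most once as $j$ grows. They therefore have at most $(D+2)^\Lambda$ descriptions.

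Fix a description and all other randomness, and run Probe with this pair's results read from the description. The resulting tables are independent of its samples. Apply (3) with $\theta=\alpha/2$ and $\lambda=(\Lambda+3)\ell$. There are at most $(D+2)^{\Lambda+2}\le e^{(\Lambda+2)\ell}$ choices of description, index and level. The actual run is one of these runs, so (E4) fails with probability at most $2e^{-\ell}$ per pair.

*Step 2: Fewer than $B$ blocks are opened.* A *schedule* is an order in which all possible decrements could occur. There are at most $(SH)^D\le e^{D\ell}$ schedules, and the actual decrements form a prefix of one of them.

Fix a schedule. Consider a block that opens at index $j$, with the decrements so far agreeing with the schedule. For its state and level, put
$$\Phi_j=\sum_{a\text{ alive at }j}p_j(a).$$
If $\Phi_j>0$, the schedule determines the index at which each of these actions ceases to be alive. Let $j^*$ be the first index by which actions carrying at least half of the weight $\Phi_j$ have died. Call the block *early* if it selects an alive action that dies before $j^*$. No other block is early.

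A search selects actions with probabilities proportional to $p_j(a)$. Each block is thus early with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, the probability that at least $3B/4$ of the first $B$ blocks are early is at most $e^{-B/8}$. Since $e^{D\ell-B/8}\le e^{-\ell}$, we may require that this happens for no schedule.

Now take a schedule that extends the actual decrements, and fix a state and a level. Every block there except possibly the last closes with a failed batch. By (E3) and (4), its action is dead by then. If the block is not early, (E1) implies that index $j^*$ has been reached, so $\Phi$ has at least halved.

Each such block opens with $e^{-\ell}<\Phi\le A$, so there are at most $3\ell+1$ of them. Including last blocks, at most $D(3\ell+2)\le B/4$ blocks in total are not early. Hence fewer than $B$ blocks are opened.

*Step 3: The initial value is small.* Let $X_h$ be the sum of $V_h(s_h)$ over the episodes that are active on arrival at layer $h$, with values read during each episode. Then $X_{h_\star}\le SM$.

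At a free or frozen state, a completed batch that does not fail contributes $nu$ to $X_h$ and at least $(1-3\alpha)nu$ to $X_{h+1}$. The other visits of its block contribute at most $(2M+1)nu\le6ML$ to $X_h$.

At a public layer, (E4) and (3) with $\theta=\alpha$ give $X_{h+1}\ge(1-3\alpha)X_h-\ell/\alpha$, except with probability $e^{-\ell}$. Since $(1-3\alpha)^{-H}\le2$,
$$X_1\le2(SM+6BML+H\ell/\alpha)\le16BML.$$

The table only decreases. So (3) with $\theta=1/2$ gives $X_1\ge\frac t2\mathbb E V_1(s_1)-2\ell$, except with probability $e^{-\ell}$. Here the expectation is over a fresh initial state. By the choice of $t$, we get $\mathbb EV_1(s_1)\le\eta$.

Let $\mathcal E$ be the intersection of the events required in Steps 1–3. Its failure probability is at most $e^{-\ell}$ times a fixed polynomial in $S,A,H,K,1/\epsilon,\ell$. This is at most $\eta$ when $C_0$ is large.

*Step 4: The conclusions.* Fix the final table. Along a trajectory of any policy, put $Y_h=V_h(s_h)\mathbf 1\{\text{no jump before }h\}$. Then $\mathbb EY_{h+1}\le\mathbb EY_h/(1-\alpha)+2\eta$. Therefore
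$$\Pr[\text{missed}]=\mathbb EY_{h_\star}\le(1-\alpha)^{-H}(1+2H)\eta\le4H\eta,$$
which proves (a).

For (b), let $(h,s,a)$ be an allowed jump. Then $V_h(s)<1$. Let $u$ be the level from which this entry was last lowered. Since $u\le V_h(s)/(1-\alpha)+2\eta$, we have $Q_j(a)\ge u$ throughout the run. At a public state this contradicts (E4).

At any other state, let $p$ and $\bar p$ refer to the final table and level $u$. By (4) and (E2), $p(a)\ge1/2$ and $\bar p\le\ell/M<1/2$. This is impossible with one allowed action, so the layer is free. The reserve list is independent of the table, and its first passing entry is $a$ with probability
$$\frac{p(a)}A\sum_{i=0}^{M-1}(1-\bar p)^i\ \ge\ \frac1{2A}\cdot\frac M{4\ell}.$$
The inequality holds because each term with $i\le M/(2\ell)$ is at least $1/2$. ∎

## Appendix B. Analysis of Scout

Let $\mathcal D$ be the data of earlier rounds. Let $q(s,a)$ be the probability, given $\mathcal D$, that one run of Scout records the pair $(s,a)$ of layer $h_\star$.

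Let $\mathbb P^*$ be the law of an independent trajectory $\omega$ of $\pi^*$ up to layer $h_\star$, and write $q(\omega)=q(s_{h_\star},a_{h_\star})$. Say that $\omega$ *survives* to stage $i$ if all its actions before $h_\star$ are allowed at the start of that stage.

**Lemma 2.** Let $x\le1/(4H)$, and suppose that every call to Probe satisfies the hypotheses of Lemma 1. Put $q_0=x^{2^d}$ if there are no public layers, and $q_0=x^{2^{d+1}-1}$ otherwise. Then
$$\mathbb E_{\mathcal D}\,\mathbb P^*[\omega\text{ survives to stage }0,\ q(\omega)<q_0]\le5H\delta .$$

*Proof.* For a stage $i$ that calls Probe, let $\beta_i(\omega)$ be the probability, given $\mathcal D$, that $\mathcal E$ fails or $\omega$ is missed. By Lemma 1(a), its average over $\mathcal D$ and $\omega$ is at most $5H\eta_i=\delta F_i$.

Call $\omega$ *typical* if $\beta_i(\omega)\le F_i/4$ at all these stages. By Markov's inequality, the other trajectories have expected mass at most $4H\delta$.

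Fix a typical $\omega$ that survives to stage 0. Let $f_i(\omega)$ be its probability of surviving to stage $i$, given $\mathcal D$. Then $f_0=F_0=1$.

Suppose $f_i\ge F_i$ at a stage that calls Probe. With probability at least $3F_i/4$, the trajectory survives to this stage, $\mathcal E$ holds, and it is not missed. One of two cases follows.

- With probability at least $F_i/4$, the state $s_{h_\star}$ receives $M_i$ visits. The action $a_{h_\star}$ is then recorded with probability at least $1-e^{-M_i/A}\ge1-e^{-8xF_i}\ge4xF_i$. Hence $q(\omega)\ge F_{i+1}$.
- With probability at least $F_i/2$, the trajectory survives, $\mathcal E$ holds, and it contains a jump. By Lemma 1(b), the jump is at a free layer, so $i<d$. That layer is chosen for freezing with probability at least $1/H$. Hence
$$f_{i+1}\ge\frac{F_i}2\cdot\frac1H\cdot\frac{M_i}{8A\ell}\ge F_{i+1}.$$

With public layers, stage $d$ also calls Probe, so the first case occurs at some stage. This gives $q(\omega)\ge F_{d+1}=q_0$.

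Without public layers, either $q(\omega)\ge F_d\ge q_0$, or $\omega$ belongs to $\Omega=\{\omega:f_d(\omega)\ge F_d\}$. For a target state $s$, put
$$w(s)=\mathbb P^*[\omega\in\Omega,\ s_{h_\star}=s].$$
Let $\phi(s)$ be the part of this mass that survives to stage $d$. It is a function of the frozen actions, with $0\le\phi(s)\le w(s)$ and $\mathbb E\phi(s)\ge F_dw(s)$.

Since $\pi^*$ is deterministic, the frozen policy reaches $s$ with probability at least $\phi(s)$. If $w(s)\ge\delta/S$, stage $d$ therefore records $(s,\pi^*_{h_\star}(s))$ with probability at least
$$\mathbb E\big[1-e^{-2x\phi(s)/w(s)}\big]\ge x\,\mathbb E\phi(s)/w(s)\ge xF_d=q_0 .$$
The states with $w(s)<\delta/S$ account for mass at most $\delta$ in $\Omega$. ∎

## Appendix C. Upper Bounds in Theorems 1 and 2

Assume first that $x\le1/(4H)$.

*Parameters.* In the one-round algorithm, Probe is called only at stages $i\le H-2$. In Algorithm 4 it is called at stages $i\le m-1$, and $\mu\ge2^m$ because $m\ge2$. In both cases $2^i\le\mu/2$, so
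$$xF_i=x^{2^i}\ge K^{-1/2}\ge1/A .$$
Thus $M_i$ and $\eta_i$ lie in the ranges required by Lemma 1.

A public pair needs $(\Lambda+3)L/\eta_i=O\big(H^7\ell^2/(\epsilon F_{m-1})\big)$ samples per part. The choice of $N$ provides these.

*Independence.* A recorded outcome never influences the run that records it. We may therefore draw an i.i.d. sequence of outcomes for each pair in advance, and assign its entries to the records in a fixed order of runs. The parts occupy fixed positions in these sequences.

The part for a given round and stage is unused in earlier rounds and in earlier stages of a run. It is consequently independent of that stage's allowed actions, as Lemma 1 requires. Likewise, the planning parts are independent of which pairs are usable.

*Coverage.* Given $\mathcal D$, the number of records of a target pair is binomial with mean $NK_0q(s,a)$. In the one-round algorithm, $K_0q_0\ge K_0x^{2^{H-1}}=1$. In Algorithm 4,
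$$K_0q_0\ge x^{-\mu}x^{2^m-1}=1/F_{m-1}.$$
A pair with $q\ge q_0$ thus has mean at least $2n_\star$. It is unusable with probability at most $e^{-n_\star/4}\le\delta$.

Let $U$ be the probability that a trajectory of $\pi^*$ contains an unusable pair. Summing Lemma 2 over the layer of the first such pair gives
$$\mathbb EU\le6H^2\delta.\tag{5}$$

Now let $x>1/(4H)$. Since $M=9A\ell$, Lemma 1(b) rules out jumps on $\mathcal E$. For each target layer, Lemma 1(a) and Markov's inequality apply as in Lemma 2. Outside $\mathbb P^*$-mass $4\delta$, the target state receives $M$ visits with probability at least $3/4$. The corresponding pair is then recorded with probability at least $1/4$ per run. Its mean count is at least $2n_\star$, and (5) holds again.

*Planning.* By (5), $U\le\epsilon/(2H)$ with probability at least $0.9$. The function $\hat V_{h+1}$ is independent of the planning part at layer $h$. By Hoeffding's inequality, with probability at least $0.9$ every usable pair satisfies
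$$r_h+P_h\hat V_{h+1}-\frac{\epsilon}{2H}\le\hat Q_h\le r_h+P_h\hat V_{h+1},$$
where $r_h$ is the mean reward.

The right inequality also holds for unusable pairs, so backward induction gives $J(\hat\pi)\ge\mathbb E\hat V_1(s_1)$. Applying the left inequality along $\pi^*$ until its first unusable pair gives
$$J(\pi^*)-\mathbb E\hat V_1(s_1)\le\epsilon/2+HU\le\epsilon .$$
The algorithm therefore succeeds with probability at least $0.8$.

*Time.* We have $B=O(SH^2\ell^2)$, $L=O(H^2\ell)$ and $M_i/\eta_i=O(H^2\ell\,xA/\delta)$. Each participating agent thus uses at most $(H\ell/\epsilon)^{O(1)}xSA$ episodes per round. The same bound holds when $x>1/(4H)$.

The choice of $K_0$ gives $v_k^\mu\le K_0v_{K_0}^\mu/k$ for all $k$. Summing over $k$ yields
$$\frac{x}{v_{K_0}}\le\frac{1+\ln K}{\|v\|_\mu}.$$
There are fewer than $H$ rounds, so the upper bounds in (1) and (2) follow. ∎

## Appendix D. Lower Bounds

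Suppose first that $j=\lfloor(H+1)/R\rfloor-2\ge0$, and put $\mu=2^j$. For $R=1$ this is $2^{H-1}$.

*The instance.* Let $W=\min\{S-1,A\}$ and $G=\lfloor(S-1)/W\rfloor$, so that $GW\ge S/4$. Each layer contains $G$ groups of $W$ states and an absorbing sink with zero reward. The initial state is uniform over the $GW$ grouped states. An episode stays in its group until it enters the sink. There are three kinds of layer.

- In a *key layer*, each state has an independent uniformly random action, its key. The key leads to a uniform state of the group in the next layer.
- In a *routing layer*, action $a\le W$ leads to the $a$-th state of the group in the next layer.
- In a *gate layer*, each group has one independent uniformly random state-action pair. It leads to a uniform state of the group in the next layer.

All other actions lead to the sink.

The MDP has $R$ consecutive segments. Each of the first $R-1$ consists of $j$ key layers, a routing layer and a gate layer. The last consists of $j+1$ key layers. The keys of its final layer pay reward 1 and lead to the sink, and all other rewards are zero. This uses $R(j+2)-1\le H$ layers, and $J(\pi^*)=1$.

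Put $\lambda=\ln(200KH)$, $\rho=\lambda/W$ and $x_k=v_kT/(GWA)$. Assumption 1 gives $20K\rho^2\le1/(200R)$, $20\rho\le1$ and $A\ge50$. We show that every protocol fails if
$$\|x\|_\mu\le\frac1{16000R}.\tag{6}$$
Fix one group. From now on, visits refer to this group.

*One key layer.* Consider one agent during one round, and a key layer unvisited before that round. *Mark* a state once the agent has found its key or tried at least $A/2$ actions there. Given the agent's information, a visit to an unmarked state finds the key with probability at most $2/A$.

Consider the first $n=yWA$ visits, and apply (3) twice with $\theta=1$. Except with probability $2e^{-\lambda}$, the following hold.

- At most $4n/A+\lambda$ visits find the key of an unmarked state. Hence at most $Z=6n/A+\lambda$ states become marked.
- At most $2nZ/W+\lambda$ visits arrive at marked states, because each arrival is uniform.

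The number of these visits that reach the next layer is then at most
$$WA\Big(12y^2+2y\rho+\frac{4y}A+\frac{2\lambda}{WA}\Big)\le20\,WA\max\{y,\rho\}^2.\tag{7}$$

*One segment.* Suppose segment $r$ is unvisited before round $r$. Given the history, its keys and gate are still uniform and independent. Except with probability $e^{-\lambda}$, agent $k$ starts at most $(2x_k+\rho^2)WA$ episodes in the group during this round.

In terms of $z=20\max\{y,\rho\}$, bound (7) is the recursion $z\mapsto\max\{z^2,20\rho\}$. It starts at $z\le\max\{80x_k,20\rho\}$. After $j$ key layers, at most $y_kWA$ of the agent's episodes therefore remain, where
$$y_k=(80x_k)^\mu+20\rho^2 .$$
By (6), $\sum_ky_k\le1/(100R)$.

For $r<R$, the agent finds the gate pair within its first $y_kWA$ visits to the gate layer with probability at most $y_k$. If no agent finds it, segment $r+1$ is unvisited before round $r+1$.

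Now induct over rounds. The concentration bounds fail with total probability at most $RK(2j+1)e^{-\lambda}\le0.01$. The gates contribute at most $0.01$. Thus, with probability at least $0.98$, the rewarded layer receives at most $WA/100$ visits from all agents together.

*The output.* Order these visits by round and then by agent, and mark the states of the rewarded layer using the pooled data. The first $WA/100$ visits mark at most $(4/A)(WA/100)=W/25$ states in expectation.

At an unmarked state, $\hat\pi$ plays the key with posterior probability at most $2/A$. An episode that starts in the group reaches each state of this layer with probability at most $1/W$. The expected return from the group is therefore at most
$$0.02+0.04+2/A\le0.1 .$$

Averaging over groups gives $\mathbb EJ(\hat\pi)\le0.1$. So some instance has $\Pr[J(\hat\pi)\ge1/2]\le0.2$, and the protocol fails on it. A successful protocol must violate (6), which gives $T\ge cSA/(R\|v\|_\mu)$.

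If $j<0$, then $\mu_-=1$. A single agent of speed $\|v\|_1$ can simulate any protocol, so the case $K=R=1$ gives $T\ge cSA/\|v\|_1$. This completes the proofs of Theorems 1 and 2. ∎

*Proof of Proposition 1.* Use the instance for $R=1$. The policies are independent of the keys, so each episode reaches the last layer of a given group with probability $A^{1-H}/G$.

If $\|v\|_1T\le GWA^H/5000$, Markov's inequality bounds the number of such visits by $WA/100$ with probability at least $0.98$. The argument for the output then applies unchanged. Finally, Assumption 1 gives $\|v\|_1\le Kv_1\le A^2v_1$, which proves the claim for $H\ge3$. ∎
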